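# Capacity limits of a neural field memory for visited locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kilpatrick and Poll proposed that a searching agent records where it has been in an excitatory neural field whose fronts are pinned by periodic heterogeneity. We determine how far such a memory can be improved. The heterogeneity and the nondecreasing firing rate functions may be arbitrary, provided the recurrent input has a fixed bound and memories survive threshold fluctuations of size $\varepsilon$. For an even, totally positive kernel $w$, a segment of length $L$ holds at most $9w(0)/[\varepsilon w(L)]$ memories. As $\varepsilon\to0$, the best capacity per unit length tends to the exponential decay rate of $w$, and a fine cosine modulation approaches this limit. For the kernel $e^{-|x|}/2$, the limit is one nat per synaptic length. Recording arbitrary sets of visited sites on a long segment then requires a spacing of $\ln2$, or $\ln3$ if tags accumulate and are read locally. Both constants are sharp. In the plane, with exponential coupling and position-dependent thresholds, the best capacity per unit area is instead of order $\varepsilon^{-2/3}$.

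## I. Introduction

An animal that remembers where it has looked can avoid looking there again. In visual search this bias is called inhibition of return [1]. Kilpatrick and Poll [2] proposed a circuit for it, in which a bump encoding position excites a memory layer. The memory layer has purely excitatory coupling $[1+\sigma\cos(ny)]e^{-|x-y|}/2$, and the modulation keeps its activity from spreading. The frequency $n$ determines how precisely the edges of a searched interval are recorded.

A searcher that jumps, as the eye does, leaves a visited set with many components. The relevant quantity is then the information held per unit length. One might hope to increase it without limit by raising $n$, reshaping the modulation, or using neurons with many firing levels.

The effect of periodic heterogeneity on fronts is well studied [3,4], and Avitabile and Schmidt [5] described the snaking branches of pinned states for this kernel. Coullet, Toniolo and Tresser [6] proposed the spatial entropy of stable states as a measure of storage in pinning media. Capacities have also been estimated for particular models of spatial working memory [7–9]. These studies fix the form of the nonlinearity and heterogeneity. Bounds on fixed points of finite networks, such as that of [10], grow with the number of neurons and so do not constrain a field. Smoothness does constrain it [11], but for the exponential kernel only to $O(\varepsilon^{-1/2})$ nats per unit length. We know of no earlier bound that is uniform over firing rates, heterogeneities and tolerances.

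We obtain such a bound, with the best constant, for totally positive kernels on a segment. For these kernels, a stationary pattern is determined by its value at one end of the segment. A weak input at the other end moves that value by an amount we can bound from below. Each memory therefore occupies a definite share of a bounded range of values.

Section II defines the model, and Section III proves the bound. Section IV shows that pinned fronts approach it. We derive resolution limits for search in Section V and treat the plane in Section VI.

## II. Heterogeneous neural field model

**Memory layer.** We study

$$q_t=-q+W[g(\cdot,q)],\qquad (Wr)(x)=\int_0^L w(x-y)r(y)\,dy,\qquad x\in[0,L].\tag{1}$$

A *layer* is a bounded Borel function $g(y,u)\ge0$ that is nondecreasing in $u$ and satisfies

$$W[g(\cdot,+\infty)]\le2.\tag{2}$$

Equation (2) fixes the unit of synaptic input. Gains, thresholds and the shapes of the firing rate functions may depend on $y$ in any way. The memory layer of [2], after its position input is withdrawn, has

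$$g(y,u)=[1+\sigma\cos(ny)]\,H(u-\theta),\tag{3}$$

where $H$ is the Heaviside function. A *state* is a continuous function from $[0,L]$ to $[0,2]$.

**Synaptic kernel.** In Sections II–V, $w$ is even, continuous and positive, with unit integral. It is also *totally positive*:

$$\det[w(x_i-y_j)]_{i,j=1}^k\ge0\quad\text{for all }k,\quad x_1<\dots<x_k,\quad y_1<\dots<y_k.\tag{4}$$

Such kernels are called Pólya frequency functions [12,13]. The case $k=2$ makes $w$ log-concave. Hence $w$ is locally Lipschitz, is nonincreasing on $[0,\infty)$, and has $w'\in L^1$. Its decay rate is

$$p_*=\sup\Big\{p:\int_0^\infty w(x)e^{px}dx<\infty\Big\}\in(0,\infty].$$

Standard examples are $e^{-|x|}/2$, $(1+|x|)e^{-|x|}/4$ and $\operatorname{sech}(x)/\pi$, each with $p_*=1$, and the Gaussian, with $p_*=\infty$.

**Memories.** Fix a tolerance $0<\varepsilon\le1$, and let every threshold fluctuate by up to $\varepsilon$. An *$\varepsilon$-trajectory* is a solution, in integrated form, of

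$$q_t=-q+Wr,\qquad g(y,q(y,t)-\varepsilon)\le r(y,t)\le g(y,q(y,t)+\varepsilon),\tag{5}$$

with $r$ measurable. Two states are *confusable* if they have $\varepsilon$-trajectories whose difference tends uniformly to zero as $t\to\infty$.

As in zero-error information theory [14], the number of memories $N(g,\varepsilon)$ is the largest size of a set of states of which no two are confusable. It is nonincreasing in $\varepsilon$. The best capacity, in nats per unit length, is

$$C(\varepsilon)=\limsup_{L\to\infty}\frac1L\ln\sup_gN(g,\varepsilon).$$

## III. Stationary solutions

Our aim is the following bound.

*For every kernel and layer as in Section II,*

$$N(g,\varepsilon)\le\frac{9\,w(0)}{\varepsilon\,w(L)}.\tag{6}$$

*If $p,R>0$ satisfy $\varepsilon\int_0^Rw(x)e^{px}dx\ge9$, then also*

$$N(g,\varepsilon)\le\frac{9\,w(0)}{\varepsilon\,w(R)}\,e^{pL}.\tag{7}$$

**An auxiliary field.** Set $\delta=\varepsilon/6$, $\eta=\varepsilon/9$ and $\beta=\varepsilon/3$. Let $\tilde g$ be the convolution of $g$, in $u$, with a smooth probability density supported in $[-\delta,\delta]$. Then $\tilde g$ is smooth in $u$, its derivative $\tilde g_u$ is nonnegative and bounded, and

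$$g(y,u-\delta)\le\tilde g(y,u)\le g(y,u+\delta).\tag{8}$$

Put $f(y,u)=\tilde g(y,u)+\eta u$. Suppressing the argument $y$, consider

$$u_t=-u+Wf(u)+b\,\phi,\qquad\phi(x)=\frac{w(L-x)}{w(0)},\qquad0\le b\le\beta.\tag{9}$$

The last term is a weak probe placed at $x=L$.

Equation (9) is a globally Lipschitz differential equation in the space of continuous functions on $[0,L]$. Picard iteration of its variation-of-constants form shows that solutions are nondecreasing in the initial data and in $b$. The range $0\le u\le3$ is invariant, since $2+3\eta+\beta\le3$. Each orbit in this range is equicontinuous, because $W$ maps bounded sets to equicontinuous sets.

**Uniqueness from one boundary value.** We first show that *two stationary solutions of Eq. (9) that agree at $x=0$ are identical, even when their values of $b$ are not assumed equal.*

Let $D=Q_1-Q_2$ be their difference. Write $f(Q_1)-f(Q_2)=VD$, where $V\ge0$ is bounded and measurable. For some constant $c$,

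$$D(x)=\int_0^Lw(x-y)V(y)D(y)\,dy+c\,w(L-x).$$

The condition $D(0)=0$ determines $c$. Eliminating it gives

$$D(x)+\int_0^LK(x,y)V(y)D(y)\,dy=0,\qquad K(x,y)=\frac{w(L-x)w(y)}{w(L)}-w(x-y).\tag{10}$$

Take $0<x_1<\dots<x_k<L$. Form the matrix in Eq. (4) with row points $(0,x_1,\dots,x_k)$ and column points $(x_1,\dots,x_k,L)$. Moving its last column to the front multiplies the determinant by $(-1)^k$. The upper left entry is then $w(L)$, and the Schur complement of that entry is $[-K(x_i,x_j)]$. The original determinant therefore equals $w(L)\det[K(x_i,x_j)]$.

Thus $\det[K(x_i,x_j)]\ge0$, and this determinant does not depend on the order of the points. The Fredholm determinant of Eq. (10) satisfies

$$1+\sum_{k\ge1}\frac1{k!}\int_{[0,L]^k}\det[K(x_i,x_j)]\prod_{i=1}^kV(x_i)\,dx_i\ \ge\ 1.$$

By Fredholm's theorem [15], a homogeneous equation with a continuous kernel and nonzero determinant has only the zero solution. Applying it with the finite measure $V\,dy$ gives $D=0$. The use of principal minors to obtain global uniqueness follows an idea of Gale and Nikaido [16].

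**Reachable branches.** Next we show that *for every state $q_0$ there are stationary solutions $0\le Q_b\le3$ of Eq. (9), nondecreasing in $b\in[0,\beta]$, such that each $W\tilde g(Q_b)$ is the limit of an $\varepsilon$-trajectory from $q_0$.*

Solve Eq. (9) with $b=0$ and $u(0)=q_0$. With $F(y,u)=\int_0^uf(y,s)\,ds$, Hopfield's energy [17] is

$$E=\int_0^L\Big[uf(u)-F(u)-\tfrac12f(u)\,Wf(u)\Big]dy.$$

It is bounded along the orbit, and the symmetry of $W$ gives

$$\frac{dE}{dt}=-\int_0^Lf_u\,u_t^2\,dy\le-\eta\int_0^Lu_t^2\,dy.$$

Hence $u_t\to0$ in $L^2$ along a sequence of times tending to infinity. By equicontinuity, $u$ converges uniformly along a subsequence to a stationary solution $Q_0$. Choose $T>0$ with $\|u(T)-Q_0\|_\infty\le\delta$.

At time $T$, reset $u$ to $Q_0$ and switch on the probe with strength $b$. By comparison with $b=0$, the new solution stays above its starting point. Order preservation then makes it nondecreasing in time. It converges uniformly to a stationary solution $Q_b$, which is nondecreasing in $b$.

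To realize this path as an $\varepsilon$-trajectory, put $r=\tilde g(u)$ and solve $q_t=-q+Wr$ from $q_0$. The difference $z=u-q$ starts at zero and jumps once, by at most $\delta$. At all other times, $z_t+z$ equals $\eta Wu$ or $\eta Wu+b\phi$. Therefore

$$|z|\le3\eta+\beta+\delta=\varepsilon-\delta.$$

By Eq. (8), $r$ satisfies the inequalities in Eq. (5). Since $r\to\tilde g(Q_b)$ uniformly, $q\to W\tilde g(Q_b)$ uniformly.

**Response to the probe.** For $b<b'$ on one branch, define

$$v(s)=\frac{Q_{b'}(L-s)-Q_b(L-s)}{b'-b}\ge0.$$

Subtracting the stationary equations and using $f_u\ge\eta$, we find

$$v(s)\ge\frac{w(s)}{w(0)}+\eta\int_0^sw(x)v(s-x)\,dx.\tag{11}$$

In particular, $v(L)\ge w(L)/w(0)$.

Now assume the hypothesis of Eq. (7), and put $c=w(R)/w(0)$. The first term of Eq. (11) gives $v(s)>ce^{-ps}$ for $0<s\le\min(R,L)$. If this inequality first failed at some $s_0>R$, Eq. (11) would give

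$$v(s_0)>ce^{-ps_0}\,\eta\int_0^Rw(x)e^{px}dx\ge ce^{-ps_0},$$

a contradiction. Thus $v(L)\ge\rho$, where we may take $\rho=w(L)/w(0)$ in general, and $\rho=e^{-pL}w(R)/w(0)$ under the hypothesis of Eq. (7).

**Counting.** Assign to each state the set of boundary values along its branch,

$$S(q_0)=\{Q_b(0):0\le b\le\beta\}\subset[0,3].$$

The map $b\mapsto Q_b(0)$ is strictly increasing, so $S(q_0)$ is a Borel set. Its inverse has Lipschitz constant at most $1/\rho$ and maps $S(q_0)$ onto $[0,\beta]$. Hence the Lebesgue measure of $S(q_0)$ satisfies

$$|S(q_0)|\ge\rho\varepsilon/3.\tag{12}$$

If the sets of two states meet, uniqueness shows that their branches share a solution $Q$. Both states can then be driven to $W\tilde g(Q)$, so they are confusable. Distinct memories therefore have disjoint sets, and $N\rho\varepsilon/3\le3$. This proves Eqs. (6) and (7).

## IV. Pinned interfaces

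We now show that the bound gives the exact limiting capacity.

*For every kernel as in Section II,*

$$C(\varepsilon)\le p_*,\qquad\lim_{\varepsilon\to0}C(\varepsilon)=p_*.\tag{13}$$

*The limit is approached by the layers of Eq. (3) with $\theta=1/2$, any fixed $\sigma\in(0,1]$, and $n\to\infty$. For $w=e^{-|x|}/2$,*

$$1-O\big(1/\ln(1/\varepsilon)\big)\le C(\varepsilon)\le1-\varepsilon/18.\tag{14}$$

*For the Gaussian of unit variance,*

$$\big(\tfrac12-o(1)\big)\sqrt{2\ln(1/\varepsilon)}\le C(\varepsilon)\le\sqrt{2\ln(27/\varepsilon)}.\tag{15}$$

*The error terms refer to $\varepsilon\to0$.*

**Upper bounds.** Equation (7) gives $C(\varepsilon)\le p$ whenever $\int_0^\infty w(x)e^{px}dx>9/\varepsilon$. This holds for every $p>p_*$. For the exponential kernel it holds when $p>1-\varepsilon/18$. For the Gaussian the integral exceeds $e^{p^2/2}/3$, so it holds when $p=\sqrt{2\ln(27/\varepsilon)}$.

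**Trapping sets.** Our constructions use a standard comparison argument. Let $g=m(y)H(u-\theta(y))$, with $\theta$ continuous. Suppose that disjoint compact sets $A$ and $B$ satisfy

$$W[m1_A]>\theta+\varepsilon\ \text{ on }A,\qquad W[m1_{B^c}]<\theta-\varepsilon\ \text{ on }B.\tag{16}$$

Consider the states with $q>\theta+\varepsilon$ on $A$ and $q<\theta-\varepsilon$ on $B$. They form an open set, which contains $W[m1_A]$.

No $\varepsilon$-trajectory leaves this set. Before a first exit, we have $m1_A\le r\le m1_{B^c}$. At the exit time, $q$ would be a weighted average of its initial value and earlier values of $Wr$. All of these satisfy the strict inequalities, so $q$ would still be in the set.

If two pairs satisfying Eq. (16) have $A\cap B'\ne\emptyset$, states in their respective trapping sets cannot be confusable. Each trapping set can also be entered from $q=0$, using a brief excitatory input that is large on $A$ and zero on $B$.

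**Pinning an interval.** Take $m=1+\sigma\cos(ny)$ and $\theta=1/2$, and write $\tau(z)=\int_z^\infty w$. For large $n$, define

$$\varepsilon_n=\frac{\sigma w(1)}{2n},\qquad\tau(\ell_n-1)=\frac{\varepsilon_n}2.$$

Note that $\ell_n\to\infty$.

Let $J=[c,d]$ have length at least $\ell_n$, with $\sin(nc)=-1$ and $\sin(nd)=1$. If $x\in J$ lies at distances $z\le z'$ from the endpoints, integration by parts gives

$$\int_Jw(x-y)m(y)\,dy=1-\tau(z)-\tau(z')+\frac\sigma n\Big[w(z)+w(z')+\int_Jw'(x-y)\sin(ny)\,dy\Big].$$

The last integral tends to zero uniformly in $x$ and $J$, as one sees by approximating $w'$ in $L^1$ by step functions.

If $z\le1$, then $\tau(z)\le1/2$, $\tau(z')\le\varepsilon_n/2$ and $\sigma w(z)/n\ge2\varepsilon_n$. If $z>1$, the right side is at least $1-\tau(1)-\tau(\ell_n/2)-o(1/n)$, whose limit exceeds $1/2$. In both cases,

$$\int_Jw(x-y)m(y)\,dy\ge\tfrac12+\tfrac32\varepsilon_n-o(1/n).$$

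The same integration by parts shows that the integral over the whole line is $1+o(1/n)$. So, for all large $n$ and all $x\in J$,

$$\int_Jw(x-y)m(y)\,dy>\tfrac12+\varepsilon_n,\qquad\int_{\mathbb R\setminus J}w(x-y)m(y)\,dy<\tfrac12-\varepsilon_n.\tag{17}$$

Such an interval can be held active or silent regardless of the activity outside it.

**Coding by interface positions.** We now string these intervals together, in the spirit of the anti-integrable limit [18]. Put $k=\lfloor(L-1)/(\ell_n+2)\rfloor$. Choose odd multiples of $\pi/n$,

$$\pi/n=x_0<x_1<\dots<x_k,\qquad\ell_n+1\le x_i-x_{i-1}\le\ell_n+2.$$

Each step has at least $\lfloor n/2\pi\rfloor$ choices. At the last step we always take the smallest.

The intervals $J_i=[x_{i-1}+\pi/(2n),\,x_i-\pi/(2n)]$ lie in $[0,L]$ and satisfy Eq. (17). Let $A$ be the union of those with odd index, and $B$ the union of those with even index. Then Eq. (16) holds with $\varepsilon=\varepsilon_n$.

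Suppose two sequences first differ at index $i$, with $x_i<x_i'$. Then $i<k$, and the point $x_i+\pi/n$ lies in $J_{i+1}\cap J_i'$. It is active in one pattern and silent in the other. Hence

$$N(g,\varepsilon_n)\ge\lfloor n/2\pi\rfloor^{k-1},\qquad\liminf_{L\to\infty}\frac{\ln N(g,\varepsilon_n)}L\ge\frac{\ln\lfloor n/2\pi\rfloor}{\ell_n+2}.\tag{18}$$

Given a small $\varepsilon$, take the largest $n$ with $\varepsilon_n\ge\varepsilon$. For $0<p<p_*$, Markov's inequality gives $\tau(z)=O(e^{-pz})$, so $\ell_n\le p^{-1}\ln n+O(1)$. Equation (18) now yields Eq. (13). For the exponential kernel, $\ell_n=2+\ln(4n/\sigma)$, which yields Eq. (14). For the Gaussian, $\tau(z)\le e^{-z^2/2}$ gives $\ell_n\le1+\sqrt{2\ln(2/\varepsilon_n)}$, which yields Eq. (15).

This explains why finer modulation has diminishing returns for the exponential kernel. Each front carries about $\ln n$ nats, but its pinning force is only of order $1/n$. The construction keeps neighboring fronts about $\ln n$ apart so that they cannot dislodge it.

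**Comparison with the original layer.** The one-dimensional simulations in [2] use $w=e^{-|x|}/2$, $n=1$, $\sigma=0.3$ and $\theta=0.4$. Direct integration gives

$$\int_{|y|\le\pi}w(x-y)m(y)\,dy\ge0.425\,(1-e^{-2\pi})>0.424\qquad(|x|\le\pi),$$

$$\int_{|y|>3\pi/4}w(x-y)m(y)\,dy\le\tfrac12(1-0.15\sqrt2)(1+e^{-3\pi/2})<0.398\qquad(|x|\le3\pi/4).$$

By Eq. (16), each period holds an independent bit when $\varepsilon\le0.002$. That layer therefore stores at least $(\ln2)/2\pi\approx0.11$ nats per unit length. At these tolerances, no change of heterogeneity or firing rate can improve it by more than a factor $2\pi/\ln2<9.1$.

## V. Memory-guided search

We return to $w=e^{-|x|}/2$. Suppose the searcher may visit any subset $X$ of $k$ sites, and let $\Delta=L/k$ be the length of memory layer available per site.

**Arbitrary codes.** *Let $X$ be uniformly distributed and encoded by any states $q_X$. There are $\varepsilon$-trajectories from these states, with limits $Y_X$, such that every rule for estimating $X$ from $Y_X$ misreports an expected fraction $P$ of the sites satisfying*

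$$\ln2-h(P)\le\Delta+\frac{1+\ln(9/\varepsilon)}k,\tag{19}$$

*where $h(P)=-P\ln P-(1-P)\ln(1-P)$.*

To prove this, draw $a_1,a_2,\dots$ independently and uniformly from $[0,3]$. Let $j(X)$ be the first index with $a_j\in S(q_X)$. By Eq. (12), its mean is at most $9e^L/\varepsilon$. Fix a sequence for which the average of $j(X)$ over $X$ obeys the same bound.

Drive $q_X$ to $Y_X=W\tilde g(Q)$, where $Q$ is the solution on its branch with $Q(0)=a_{j(X)}$. By uniqueness, $Y_X$ depends only on $j(X)$. A positive integer variable with mean $\mu$ has entropy at most $1+\ln\mu$, so $Y_X$ has entropy at most $1+L+\ln(9/\varepsilon)$. Fano's inequality [19], applied at each site, and the concavity of $h$ bound the conditional entropy of $X$ given $Y_X$ by $kh(P)$. Since $X$ has entropy $k\ln2$, Eq. (19) follows.

For fixed $\varepsilon$ and large $k$, a spacing $\Delta<\ln2$ therefore lets threshold fluctuations force errors at a positive fraction of the sites. Conversely, for $\Delta>\ln2$, Eq. (18) provides $2^k$ memories at some fixed tolerance for all large $k$.

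**Cumulative tags.** In [2], a visit adds activity, and a location is judged by the activity at that location. We call a family of stationary solutions $Q_X$ of Eq. (1) a *tag code* if it has the corresponding two properties:

1. $Q_X\le Q_{X'}$ whenever $X\subset X'$.
2. There are points $x_1<\dots<x_k$ and numbers $\theta_i$ such that $Q_X(x_i)>\theta_i$ exactly when $i\in X$.

*Every tag code has $\Delta\ge\ln3-o(1)$ as $k\to\infty$. Every $\Delta>\ln3$ is attained by tag codes whose tolerance is independent of $k$.*

For the lower bound, let $r_i$ be the rate $g(\cdot,Q_X)$ when only site $i$ has been visited. Let $\bar r_i$ be the rate when every site except $i$ has been visited. Then $r_j\le\bar r_i$ for $j\ne i$.

Set $\nu_i=\max(r_i-\bar r_i,0)$. Where $\nu_j>0$, we have $\bar r_i\ge r_j>\bar r_j\ge r_i$ for every $i\ne j$. At most one $\nu_j$ is therefore positive at any point, and

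$$r_i-\bar r_i\le\nu_i-\sum_{j\ne i}\nu_j.$$

Apply $W$ and evaluate at $x_i$. The left side is positive by the second property of a tag code. Put $\alpha_i=(W\nu_i)(x_i)$. The triangle inequality gives $(W\nu_j)(x_i)\ge e^{-|x_i-x_j|}\alpha_j$, so

$$\alpha_i>\sum_{j\ne i}e^{-|x_i-x_j|}\alpha_j.$$

Divide by $\alpha_i$, average over $i$, and use $\alpha_i/\alpha_j+\alpha_j/\alpha_i\ge2$. Since $\sum_i(x_{i+s}-x_i)\le sL$, Jensen's inequality yields

$$1>\frac2k\sum_{i<j}e^{-(x_j-x_i)}\ge2\sum_{s=1}^{k-1}\Big(1-\frac sk\Big)e^{-sL/(k-s)}.$$

If $L/k\to\Delta_\infty$ along a subsequence, Fatou's lemma gives $1\ge2\sum_{s\ge1}e^{-s\Delta_\infty}$. Thus $\Delta_\infty\ge\ln3$.

For the converse, let $\Delta>\ln3$, so that $\gamma=2/(e^\Delta-1)<1$. Choose $0<\kappa<\Delta/2$ with $\gamma e^{2\kappa}<e^{-2\kappa}$. Put $x_i=(i-\frac12)\Delta$. Let $m$ have mass 2, spread uniformly, on each interval $[x_i-\kappa,x_i+\kappa]$, and vanish elsewhere.

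An active interval sends itself an input between $e^{-2\kappa}$ and $1$. All the others together send it at most $\gamma e^{2\kappa}$. Hence $Wm\le2$ on the intervals. The bound extends to the whole segment, because $Wm$ is convex between the intervals and decays beyond them. Place a common threshold midway between $\gamma e^{2\kappa}$ and $e^{-2\kappa}$. Every choice of active intervals is then stationary and satisfies Eq. (16) with a fixed tolerance. These solutions form a tag code.

## VI. Extension to two dimensions

The argument of Section III depends on the ordering of points along a line, and its conclusion fails in the plane. Take the domain $[0,L]^2$ and the kernel $w(\mathbf x)=e^{-|\mathbf x|}/2\pi$. Define layers and memories as before, and let $C_2(\varepsilon)$ be the best capacity per unit area.

*There are constants $c_1,c_2>0$ such that, for all small $\varepsilon$,*

$$c_1\varepsilon^{-2/3}\le C_2(\varepsilon)\le c_2\varepsilon^{-2/3}.\tag{20}$$

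Both bounds use the estimate $|\nabla^4e^{-|\mathbf x|}|=O(|\mathbf x|^{-3})$, which holds for all $\mathbf x\ne0$.

**Rings.** Fill the domain with $\lfloor L/d\rfloor^2$ squares of side $d=\Lambda s$, where $\Lambda\ge4$ will be fixed and $s$ is small. At the center of each square place a regular octagon of circumradius $s$. Give its vertices alternating signs, in either of the two possible ways.

Consider the field $\sum\pm e^{-|\mathbf x-\mathbf y|}$ generated by the signed vertices $\mathbf y$. At any vertex, the contribution of its own octagon, multiplied by the sign of the vertex, is

$$\sum_{j=0}^7(-1)^je^{-2s\sin(\pi j/8)}=2\tan(\pi/16)\,s+O(s^2)\ge s/3.$$

The alternating sum over an octagon annihilates polynomials of degree at most three. By Taylor's theorem, an octagon centered at distance $R\ge2s$ contributes $O(s^4R^{-3})$. Summing over the lattice, all other octagons together contribute $O(s\Lambda^{-3})$. Fix $\Lambda$ so that this is at most $s/12$ in magnitude. For every choice of signs, the field at each vertex then has the sign of that vertex and magnitude at least $s/4$.

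For given $L$, spread each vertex uniformly over a small closed disk. By continuity, the disks can be chosen so that the bound $s/5$ holds throughout them. Let $m$ have mass $\kappa d^2$ on each disk and vanish elsewhere, where the absolute constant $\kappa$ is small enough for Eq. (2). Set $\theta=Wm/2$.

Let $A$ and $B$ be the unions of the positive and negative disks. Then

$$W[m1_A]-\theta=W[m1_{B^c}]-\theta=\tfrac12W[m1_A-m1_B].$$

Equation (16) therefore holds whenever $\varepsilon<\kappa\Lambda^2s^3/(20\pi)$. Each square holds an independent bit. Choosing $s$ to be a suitable multiple of $\varepsilon^{1/3}$ gives the lower bound.

**Upper bound.** By Eq. (2), any rate $0\le r\le g(\cdot,+\infty)$ has mass $O(1)$ on every unit square. The fourth difference of $w$ with step $\mathbf h$ has $L^1$ norm $O(|\mathbf h|^3)$. This follows from the Lipschitz bound on $|\mathbf x|\le8|\mathbf h|$ and the derivative estimate outside that disk. Thus $w$ belongs to the Besov space $B^3_{1,\infty}(\mathbb R^2)$.

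On any unit disk $\Omega$, the functions $Wr$ consequently lie in a fixed ball of $B^3_{1,\infty}(\Omega)$. Indeed, sources within distance 3 of the center have bounded total mass. The remaining sources produce a function with four bounded derivatives on the concentric disk of radius 2.

We use the entropy theorem for Besov embeddings [11, Sec. 3.3]. On a smooth bounded domain in $\mathbb R^D$, the embedding $B^{s_1}_{p_1,q_1}\to B^{s_2}_{p_2,q_2}$ has $k$th entropy number of order $k^{-(s_1-s_2)/D}$, provided $s_1-s_2>D(1/p_1-1/p_2)_+$. Take the target $B^0_{\infty,1}$, whose norm controls the supremum norm. Our ball is then covered by $\exp[O(\varepsilon^{-2/3})]$ sets of diameter at most $\varepsilon/4$ in that norm. Covering the domain by $\lceil L\rceil^2$ disks divides the functions $Wr$ into $\exp[O(\lceil L\rceil^2\varepsilon^{-2/3})]$ classes of this diameter.

From each state, solve $q_t=-q+W\tilde g(q)$ until a time $T$ with $2e^{-T}\le\varepsilon/4$. Then $q(T)=e^{-T}q_0+Wr$ for a rate $r$ of the above kind. If two states give functions $Wr$ in the same class, their solutions differ by at most $\varepsilon/2$ at time $T$. From then on, drive both with the rates of the first. Equation (8) shows that both are $\varepsilon$-trajectories, and their difference decays exponentially. Each class therefore accounts for at most one memory, which proves Eq. (20).

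## VII. Discussion

For totally positive coupling on a segment, the limiting capacity equals the decay rate of the kernel. The cosine modulation chosen by Kilpatrick and Poll approaches this rate when $\theta=1/2$ and $n\to\infty$. More elaborate heterogeneities and multilevel neurons cannot exceed it. For the exponential kernel, Eq. (6) preserves the ceiling even if the tolerance shrinks with the size of the network, as long as $\ln(1/\varepsilon)=o(L)$.

These limits concern many independently visited locations. A single searched interval has only $O(n^2L^2)$ pinned configurations, and its edges can still be recorded more precisely by raising $n$, as in [2]. Our constructions establish storage, and writing by suitably shaped inputs. We have not shown that the moving bump of [2] can write the optimal codes.

The Gaussian bounds in Eq. (15) differ by a factor of two, which we have not closed. Kernels with lateral inhibition are not totally positive and are not covered. Finally, Eq. (20) uses exponential coupling and position-dependent thresholds, so it leaves open the capacity of the planar Gaussian model simulated in [2].
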